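# Equivalence and Separation of Metric Choices for Concept Drift Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data stream has concept drift if its distribution depends on time. A common way to detect drift is to sort the samples of two time windows into bins and to compare the histograms by a metric such as total variation, Hellinger distance, or Jensen-Shannon divergence. Experiments suggest that the choice of the metric hardly matters. In this paper we determine to what extent this is true. We derive an explicit ratio that decides, up to constants, whether the permutation test detects a given drift with a given metric, binning, and window size. The constants do not depend on the number of bins or on the distributions, and bins may be almost empty. It turns out that all bounded, locally quadratic $f$-divergences detect exactly the same drifts. On sufficiently occupied ensembles of binnings they need the same window size up to a constant, and this size is given by a kernel that depends on the descriptor but not on the metric. Total variation is different: switching to it, or away from it, can square the required window size, but never does worse. All these metrics give minimax optimal tests. For windows of unequal length the results need a simple correction of the estimator, and omitting it can cost an unbounded factor.

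## 1 Introduction

Models that are applied to data streams lose their validity when the distribution of the data changes. Detecting such changes is therefore a basic task of stream learning. Unsupervised detectors usually work in four stages [20]: they select two time windows, summarize them by a descriptor, apply a metric to the descriptor, and normalize the result.

Hinder, Vaquet, and Hammer [14] compared many choices for the second and third stage. In their experiments the descriptor had a large influence and the metric had almost none. They concluded that the method of estimation matters more than the quantity that is estimated. Their theorems show that several estimators detect every fixed drift in the limit, which does not allow a comparison of metrics. Classical statistics offers an explanation by Taylor expansion, but only if all bins contain many samples and the drift is small. Tree and grid descriptors on short windows meet neither condition.

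Inequalities between metrics do not settle the question either. With many bins, the estimated distance mostly consists of a bias that is present without drift as well. Detection depends on a small excess over this bias. Two estimates that agree up to a factor of two may therefore lead to unrelated decisions, and we will see that this does happen.

The aim of this work is to determine the influence of the metric for every individual drift and every window size. We assign an order $\alpha\in[1,2]$ to a metric. Total variation has order one, while Hellinger, Jensen-Shannon, and smoothed Kullback-Leibler have order two. We show that, up to constants, the order is the only property of a metric that affects detection, and we find the exact worst-case cost of choosing the wrong order.

The paper is organized as follows. We fix the setup in Section 2, and discuss estimators and earlier work in Section 3. Section 4 contains the general criterion (Theorem 1), the equivalence of metrics (Theorem 2), and its limits (Theorems 3 and 4). In Section 5 we relate the results to the experiments of [14].

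## 2 Problem Setup

We consider a single abrupt drift from $P$ to $Q$ on a measurable space $\mathcal X$. The window consists of $n$ independent samples $x_1,\dots,x_n$. The first $n_-$ have law $P$ and form the sub-window $S_-$. The other $n_+$ have law $Q$ and form $S_+$. We write $\tau=n_-/n$ and $R=\tau P+(1-\tau)Q$.

We fix a number $\kappa\in(0,1/2]$ and assume $\kappa\le\tau\le1-\kappa$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $\kappa$ and on their subscripts. Their values may change from line to line.

### 2.1 The Stages of a Binning-Based Detector

**Stage 2: The descriptor.** We allow ensembles, so bins may overlap in an arbitrary way.

**Definition 1.** A *descriptor* is a list of $B\ge1$ finite measurable partitions of $\mathcal X$. Sums over $A$ run over all bins of all partitions. We write $p_A=P(A)$, $q_A=Q(A)$, $r_A=R(A)$, discard bins with $r_A=0$, and assume $r_A\le1-\kappa$.

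The descriptor is fixed. By conditioning, this covers every descriptor that is generated independently of the window. Examples are grids, marginal binning, random projections, Random Trees, and $kdq$-Trees or Moment Trees that are fitted on separate data.

**Stage 3: The metric.** Metrics on histograms are sums of contributions of the bins.

**Definition 2.** A *metric of order* $\alpha\in[1,2]$ is a convex function $d:[0,\infty)^2\to[0,\infty)$ with $d(0,0)=0$ and
$$\kappa\,\frac{|p-q|^\alpha}{(p+q)^{\alpha-1}}\le d(p,q)\le\frac1\kappa\,\frac{|p-q|^\alpha}{(p+q)^{\alpha-1}}.$$

Total variation has order one. For an $f$-divergence take $d(p,q)=qf(p/q)$, normalized by $f(1)=f'(1)=0$. It has order two, for a suitable $\kappa$, whenever $0<f''(1)<\infty$ and $f(u)=O(1+u)$. This includes the squared Hellinger distance, the Jensen-Shannon divergence, and Pearson's two-sample $\chi^2$. The Kullback-Leibler divergence becomes infinite on empty bins. It is covered in the smoothed form $D_{\rm KL}(P\,\|\,\gamma P+(1-\gamma)Q)$ with fixed $0<\gamma<1$.

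**Stage 4: The normalization.** Let $H$ be a statistic of the window. Let $\tilde H$ be its value, with the same descriptor, after a uniformly random permutation of the samples. As in [14], we measure the quality of $H$ by
$$p_{\rm perm}=\mathbb P[H>\tilde H].$$
Notice that $1-p_{\rm perm}$ is the expected $p$-value of the permutation test. If $p_{\rm perm}\ge1-\delta^2$, then the test of level $\delta$ has power at least $1-\delta$. Conversely, such power implies $p_{\rm perm}\ge1-2\delta$.

### 2.2 Research Questions

**Question 1: "What".** For a fixed descriptor and drift, how much can the metric change $p_{\rm perm}$ and the required window size?

**Question 2: "How".** For a fixed metric and drift, how much can the method of estimation change them?

## 3 Similarity Estimators

Histograms have been used for drift detection with total variation [23], Hellinger distance [8], and Kullback-Leibler divergence [5]. Let $X_A$ and $Y_A$ be the counts of bin $A$ in $S_-$ and $S_+$, and put
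$$N_A=X_A+Y_A,\qquad D_A=X_A-\tau N_A,\qquad G_A=n\,d(X_A/n_-,\,Y_A/n_+).$$
Up to scaling, the usual *plug-in estimator* is $\sum_AG_A$.

For a bin with $N$ samples, let $\mathbb E_0$ denote the expectation under a random permutation. Then $X$ is hypergeometric. We remove from $G$ its best affine approximation under this law.

**Definition 3.** Let $a_N=\mathbb E_0G$ and $b_N=\mathbb E_0[GD]/\mathbb E_0[D^2]$, with $0/0=0$. The *centered estimator* is
$$H=\sum_Ah_A,\qquad h_A=G_A-a_{N_A}-b_{N_A}D_A.$$

It is computed from the two histograms alone. If $d$ is symmetric and $n_-=n_+$, then $b_N=0$, and $\sum_Aa_{N_A}$ is invariant under permutations. **In this case the centered and the plug-in estimator give the same test.** For equal sub-windows our results therefore apply to the unmodified total variation, Hellinger, and Jensen-Shannon detectors. Linear corrections of this kind appear in Morris' central limit theorem [21] and, for $\chi^2$ statistics, in [24]. The bias of the uncorrected $\chi^2$ test on sparse tables was pointed out by Haberman [12].

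Earlier comparisons of metrics are mostly asymptotic. For a fixed number of bins, smooth divergences are asymptotically equivalent [4]. For two-sample tests this was recently shown even for the second-order term of the error exponent [13]. For growing numbers of bins, goodness-of-fit statistics have been compared through limit theorems [16, 21] and through sharp worst-case constants for uniformity testing [11].

The closest result is due to Kock and Preinerstorfer [18]. They characterize the consistency of $p$-norm tests for independent Gaussian coordinates of equal variance, and the function $\min(z^2,z^\alpha)$ used below already occurs in their criterion. In their model a higher order always dominates a lower one. We will see that this fails for histograms. For quadratic statistics, the ratio of a squared mean difference to a Hilbert-Schmidt norm is a known measure of power [3].

Finite-sample results mostly concern specially designed statistics. Minimax optimal two-sample tests of $\chi^2$ type and of total variation type are given in [2] and [7], and permutation tests based on $U$-statistics are studied in [17]. Local minimax and competitive guarantees are found in [19] and [1]. We are not aware of an earlier criterion that is necessary and sufficient, for each pair of distributions, for a whole class of metrics on unequal or overlapping bins. Table 1 summarizes what it yields.

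**Table 1.** Effect of the design choices.

| Choice that is changed | Effect | Result |
|---|---|---|
| Metric within order two, one binning | the same drifts are detected | Theorem 2 |
| Metric within order two, occupied ensemble | constant factor in window size | Corollary 1 |
| Order of the metric, one binning | window size at most squared; this is attained | Theorem 3 |
| Plug-in instead of centered estimator | unbounded factor in window size | Theorem 4 |

## 4 Theoretical Analysis

Unless stated otherwise, $p_{\rm perm}$ refers to the centered estimator. All proofs are given in the appendix.

**A general criterion:** For each bin we define its occupancy, its standardized drift, and its scale by
$$\lambda_A=nr_A,\qquad z_A=\sqrt{n/r_A}\;|p_A-q_A|,\qquad s_A=\min\big(\lambda_A,\lambda_A^{1-\alpha/2}\big).$$
Let $\rho_{AA'}$ be the correlation of $\mathbf 1_A$ and $\mathbf 1_{A'}$ under $R$. The *signal* $\mu$ and the *noise* $\sigma$ are given by
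$$\mu=\sum_A\mu_A,\quad \mu_A=s_A\min(z_A^2,z_A^\alpha),\qquad\qquad \sigma^2=\sum_{A,A'}s_As_{A'}\rho_{AA'}^2.$$
They depend on the metric only through its order.

**Theorem 1.** *There are constants $c_0\in(0,1/2]$ and $C_\delta$, for $0<\delta<1$, such that the following holds for all metrics, descriptors, drifts, and window sizes.*

*(a) If $\mu\ge C_\delta\,\sigma$, then $p_{\rm perm}\ge1-\delta$.*

*(b) Assume that $B=1$ or that $\lambda_A\ge\sqrt B$ for all bins. If $\mu\le c_0\,\sigma$, then $p_{\rm perm}\le1-c_0$.*

**Metrics of order two:** For a single binning, the gap between the two constants can be closed.

**Theorem 2.** *Let $B=1$ and $\alpha=2$. For every $L$ there is $c_L>0$ such that $\mu\le L\sigma$ implies $p_{\rm perm}\le1-c_L$. Consequently, along every sequence of metrics of order two, binnings, drifts, and window sizes,*
$$p_{\rm perm}\to1\quad\Longleftrightarrow\quad\frac{\sum_A\min(\lambda_A,1)\,z_A^2}{\sqrt{\sum_A\min(\lambda_A,1)^2}}\to\infty .$$

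The right-hand side does not involve the metric. So if one metric of order two detects a sequence of drifts, then all of them do, on the very same windows. There may be far more bins than samples, and the drift may be arbitrarily strong in some bins.

For ensembles we obtain the required window size in closed form. Put
$$e_A=\frac{\mathbf 1_A-r_A}{\sqrt{r_A(1-r_A)}},\qquad K(x,y)=\sum_Ae_A(x)e_A(y),$$
and let ${\rm MMD}_K$ be the Maximum Mean Discrepancy [10] of this kernel.

**Corollary 1.** *Let $\alpha=2$, $n\ge\sqrt B/\min_Ar_A$, and*
$$n^*=\frac{\|K\|_{L^2(R\otimes R)}}{{\rm MMD}_K(P,Q)^2}.$$
*If $n\ge C_\delta n^*$, then $p_{\rm perm}\ge1-\delta$. If $n\le c\,n^*$, then $p_{\rm perm}\le1-c_0$.*

In this sense all these detectors behave like one kernel method. The descriptor determines the kernel, and the metric contributes a constant.

**Metrics of different order:** The order does matter, and no order is best.

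**Theorem 3.** *Let $B=1$.*

*(a) Fix the binning, the drift, and $\tau$. If some metric has $p_{\rm perm}>1-c_0$ at window size $n$, then every metric has $p_{\rm perm}\ge1-\delta$ at all window sizes $n'\ge C_\delta n^2$.*

*(b) Let $1\le\alpha<\beta\le2$ and $\tau=1/2$. For arbitrarily large $n$ there are a binning and a drift such that metrics of order $\beta$ have $p_{\rm perm}\ge1-\delta$ at size $n$, while metrics of order $\alpha$ have $p_{\rm perm}\le1-c_0$ at all sizes up to $c_\delta n^{\beta/\alpha}$. There are also examples in which the two orders exchange their roles, for all sizes up to $c_\delta n^{\beta}$.*

For total variation against Hellinger or Jensen-Shannon, both exponents in (b) equal two. Hence (a) is sharp in both directions. A worst-case analysis does not show this difference:

**Corollary 2.** *Consider one binning with $k$ bins and $\frac12\sum_A|p_A-q_A|\ge\varepsilon$. Every metric of every order has $p_{\rm perm}\ge1-\delta$ if*
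$$n\ge C_\delta\max\big(k^{2/3}\varepsilon^{-4/3},\;k^{1/2}\varepsilon^{-2}\big).$$

By [2], no test achieves a smaller order of $n$ for all such pairs. The assumption $r_A\le1-\kappa$ does not affect this lower bound, since every bin can be halved by a coin flip. Thus the plain Hellinger and Jensen-Shannon permutation tests on equal sub-windows are minimax optimal, also with far fewer samples than bins.

**The role of the estimator:** Without centering, the results fail as soon as the sub-windows differ in length.

**Theorem 4.** *Let $d$ be positively homogeneous of degree one, as for every $f$-divergence, and of order $\alpha>1$. Assume $(1-\tau)\,d(1,0)\ne\tau\,d(0,1)$. For every $k$ there is a drift on a binning with $k+1$ bins such that, whenever $C_{d,\tau,\delta}\le n\le c_{d,\tau,\delta}\,k$, the centered estimator has $p_{\rm perm}\ge1-\delta$ and the plug-in estimator has $p_{\rm perm}\le\delta$.*

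The assumption holds for Hellinger and Jensen-Shannon at every $\tau\ne1/2$. On these examples the drift makes the plug-in distance *smaller* than it is without drift. A constant number of samples suffices after centering.

## 5 Relation to the Empirical Evaluation

We report no new experiments, but the criterion accounts for several observations in [14].

**Question 1: "What".** Suppose that the bins have comparable probabilities and that no single bin shows the drift clearly, so all $z_A$ are bounded. Then the $s_A$ are comparable and cancel in $\mu/\sigma$. In this situation even total variation has the same ratio as the other metrics, up to a constant. This agrees with the small influence of the metric found in [14]. The examples behind Theorem 3 use bins of very different probabilities.

**Question 2: "How".** Consider $F$ independent features of which only the first drifts. Divide each into $k\ge2$ bins of equal $R$-probability, and let $\chi^2=\sum(p_A-q_A)^2/r_A$, summed over the bins of the first feature. For every metric of order two,
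$$\frac\mu\sigma\asymp\frac{n\chi^2}{\sqrt{Fk}}\quad\text{for marginal binning},\qquad\frac\mu\sigma\asymp\frac{n\chi^2}{k^{F/2}}\quad\text{for the full grid}.$$
Noise features therefore harm these descriptors, at a rate set by the descriptor, and no other metric of order two avoids the loss. On the other hand, Theorem 4 shows that the small effect of imbalanced windows seen in [14] does not hold for all data.

## 6 Conclusion

We characterized, up to constants, when a histogram-based permutation test detects a given drift. The metric enters only through its order. Metrics of order two are interchangeable, and a change of order can at worst square the window size. The descriptor and the estimator can each change it by an unbounded factor. This proves a precise form of the empirical conclusion of [14] and identifies its exceptions.

We did not optimize the constants. Our results do not cover descriptors fitted to the evaluated window or the localization of the drift point. For ensembles with nearly empty bins, only sufficiency of the criterion is proved.

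## Appendix

In Lemmas 1–3 we assume that $n$ exceeds a constant that depends on $\kappa$ and, where it occurs, on $M$. The random permutation is denoted by $\pi$, and a tilde marks quantities computed after applying it.

### A.1 Estimates for a single bin

We drop the index $A$. Since $p,q\le r/\kappa$, we have $z^2\le\lambda/\kappa^2$. Moreover $X/n_--Y/n_+=D/(n\tau(1-\tau))$ and $X/n_-+Y/n_+\asymp N/n$. So for fixed $N\ge1$, $G$ is a convex function of $D$ with
$$G\asymp|D|^\alpha N^{1-\alpha},\qquad\text{and in particular}\quad G\le CN.\tag{1}$$

For $1\le N<n$, the variable $D$ has mean zero under $\mathbb E_0$ and variance
$$V=\tau(1-\tau)N(n-N)/(n-1)\in[\kappa/2,N].$$
A hypergeometric variable is distributed as a sum of independent Bernoulli variables [22]. Hence $\mathbb E_0e^{tD}\le\exp(Vt^2e^{|t|})$, every moment of $D/\sqrt V$ is bounded, and the Berry-Esseen theorem applies. For $N\le1$ the affine fit is exact, so $h=0$.

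**Lemma 1.** *(i) We have $a_N\le CN^{1-\alpha/2}$, and for all $X\in\{0,\dots,N\}$,*
$$|h|\le C\,(G+N^{1-\alpha/2})\,\mathbf 1[N\ge2],\qquad h\ge cG-CN^{1-\alpha/2}.$$
*(ii) For every convex $\varphi\in C^2(\mathbb R)$ we have $\mathbb E_0[h\varphi(D)]\ge0$. If $2\le N\le(1-\kappa/2)n$, then*
$$\mathbb E_0[h\varphi(D)]\ge cN^{2-\alpha/2}\min_{|t|\le C\sqrt N}\varphi''(t).$$

*Proof.* The cases $N\in\{0,n\}$ are trivial.

(i) By (1) and the moment bounds, $a_N\le CN^{1-\alpha/2}$ and $|b_N|\le CN^{(1-\alpha)/2}$. Since $|D|/\sqrt N\le1+|D/\sqrt N|^\alpha$, the bound on $|h|$ follows.

The bounded fourth moment gives $\mathbb E_0|D|\ge c\sqrt V$. As $D$ is centered, this implies $\mathbb E_0[D^2;D<0]\ge cV$. Let $t>0$. By convexity, $G(u)\le(u/t)G(t)$ for $0<u\le t$. Therefore
$$b_Nt\le\frac tV\,\mathbb E_0[GD;D>0]\le G(t)\frac{\mathbb E_0[D^2;D>0]}V+\frac{\mathbb E_0[GD^2]}V\le(1-c)G(t)+CN^{1-\alpha/2}.$$
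The case $t<0$ is symmetric. This gives the lower bound on $h$.

(ii) Let $D_1,D_2,D_3$ be independent copies of $D$. Since $h$ is orthogonal to $1$ and $D$, the Cauchy-Binet formula gives
$$V\,\mathbb E_0[h\varphi(D)]=\tfrac16\,\mathbb E\Big[\det\big(1,D_i,h(D_i)\big)_{i\le3}\;\det\big(1,D_i,\varphi(D_i)\big)_{i\le3}\Big].$$
In the first determinant we may replace $h$ by $G$. For $t_1<t_2<t_3$, the determinant $\det(1,t_i,g(t_i))$ equals $t_3-t_1$ times the gap at $t_2$ between $g$ and its chord over $[t_1,t_3]$. Both gaps are nonnegative, which proves the first claim.

For $2\le N\le(1-\kappa/2)n$, the following event has probability at least $c$:
$$-C\sqrt N\le D_1\le-c\sqrt N,\qquad c\sqrt N\le D_3\le C\sqrt N,\qquad D_1+c\sqrt N\le D_2\le D_3-c\sqrt N.$$
For large $N$ this follows from Berry-Esseen, as $V\asymp N$. For bounded $N$ take the values $X=0,1,N$.

On this event, the chord of $G$ minus $G$ is concave and vanishes at $D_1$ and $D_3$. By (1) it is at least $cN^{1-\alpha/2}$ at $0$. So it is also at least $cN^{1-\alpha/2}$ at $D_2$. The gap of $\varphi$ is at least $cN\min\varphi''$, and $(D_3-D_1)^2\ge cV$. ∎

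Put $\Lambda=\max(16,4M^2)$. For $z\le M$ we have $|p-q|\le M/\sqrt n$ and $|p-q|=rz/\sqrt\lambda$. Hence
$$p,q\le1-\kappa/2,\qquad\text{and}\qquad p,q\in[r/2,3r/2]\ \text{ if }\lambda>\Lambda.\tag{2}$$

**Lemma 2.** *(i) $\mathbb E|h|\le C\lambda^{1-\alpha/2}(1+z^\alpha)$ and $\mathbb E|\tilde h|\le C\lambda^{1-\alpha/2}$.*

*(ii) If $z\le M$, then $\mathbb Eh^2\le C_Ms^2$. This remains true after any fixed permutation of the samples.*

*(iii) If $z\le M$, then $\mathbb Eh\ge c_Msz^2$.*

*Proof.* After any fixed permutation, $N$ and $D$ are sums of independent bounded variables, and
$$\mathbb EN=\lambda,\qquad|\mathbb ED|\le z\sqrt\lambda,\qquad{\rm Var}\,D\le\lambda,\qquad\mathbb E(D-\mathbb ED)^4\le3\lambda^2+\lambda.$$
By (1),
$$G\le C|D|^\alpha\lambda^{1-\alpha}+C\lambda\,\mathbf 1[N<\lambda/4],$$
and $\mathbb P[N<\lambda/4]\le e^{-c\lambda}$. Together with Lemma 1(i), Jensen's inequality, and $\mathbb E[\tilde G\mid N]=a_N$, this proves (i). It also proves (ii) for $\lambda>\Lambda$. For $\lambda\le\Lambda$, use $h^2\le CN(N-1)$ and $\mathbb E[N(N-1)]\le\lambda^2$.

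(iii) Let $\theta$ be the log odds ratio of $p$ and $q$. By Lemma 1(ii),
$$\mathbb E[h\mid N]=\mathbb E_0[he^{\theta D}]\big/\mathbb E_0e^{\theta D}\ge0.$$
By continuity, $\mathbb E[h;N=j]\ge0$ for all $j$ also if $p$ or $q$ vanishes. So it suffices to consider selected values of $N$.

Let $\lambda>\Lambda$. By (2), $|\theta|\asymp z/\sqrt\lambda$. With probability at least $3/4$ we have $|N-\lambda|\le2\sqrt\lambda$. For these $N$, Lemma 1(ii) bounds the numerator from below by $c_M\lambda^{2-\alpha/2}\theta^2\ge c_Msz^2$, and the denominator is at most $C_M$.

Let $\lambda\le\Lambda$ and consider $N=2$. By orthogonality to $1$ and $X$, the products $\mathbb P_0[X=x]\,h(x)$ for $x=0,1,2$ have the form $\gamma,-2\gamma,\gamma$. Here $2\gamma=\mathbb E_0[hD^2]\ge c$. Thus
$$\mathbb E[h;N=2]=\gamma\binom n2(1-p)^{n_-}(1-q)^{n_+}\Big(\frac p{1-p}-\frac q{1-q}\Big)^2\ge c_Mn^2(p-q)^2.$$
Finally, $n^2(p-q)^2=\lambda z^2\ge sz^2$. ∎

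### A.2 Estimates for overlapping bins

Let $\Gamma^P$ and $\Gamma^Q$ be the covariance matrices of $(e_A)_A$ under $P$ and $Q$, and put $u_A=(p_A-q_A)/\sqrt{r_A(1-r_A)}$. Then
$$\rho=\tau\Gamma^P+(1-\tau)\Gamma^Q+\tau(1-\tau)uu^\top.\tag{3}$$
The weighted Frobenius norm $\|\Gamma\|_s^2=\sum s_As_{A'}\Gamma_{AA'}^2$ is monotone on positive semidefinite matrices, and $\|\rho\|_s=\sigma$. Hence
$$\|\Gamma^P\|_s,\ \|\Gamma^Q\|_s\le\sigma/\kappa,\qquad\mu\le n\sum_As_Au_A^2=n\|uu^\top\|_s\le Cn\sigma.\tag{4}$$

We use two Hoeffding decompositions. The first is orthonormal under $R^{\otimes n}$:
$$h_A=\sum_{I\subset[n]}\hat h_A(I)\prod_{i\in I}e_A(x_i).$$
The coefficient $\hat h_A(I)$ depends only on the *type* $(j,l)$ of $I$, which counts its elements in the two sub-windows. Under $R^{\otimes n}$, $h_A$ is orthogonal to all functions $a(N_A)+b(N_A)D_A$, and in particular to $1$, $X_A$, and $Y_A$. Together with Lemma 2(ii) for $P=Q=R$, this gives
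$$\hat h_A(I)=0\ \text{ for }|I|\le1,\qquad\sum_I\hat h_A(I)^2\le Cs_A^2.\tag{5}$$

Now fix any permutation, and let $x_i$ denote the sample that it places at position $i$. These samples are independent, and each has law $P$ or $Q$. Let $\Gamma^i$ be the corresponding covariance matrix, and put $\epsilon_{A,i}=\mathbb Ee_A(x_i)$. Then $|\epsilon_{A,i}|\le Cz_A/\sqrt n$ and $\sum_i\epsilon_{A,i}=0$. The second decomposition is
$$h_A=\sum_I\bar h_A(I)\prod_{i\in I}\big(e_A(x_i)-\epsilon_{A,i}\big),\qquad\bar h_A(I)=\sum_{J\subset[n]\setminus I}\hat h_A(I\cup J)\prod_{i\in J}\epsilon_{A,i}.$$

**Lemma 3.** *Let $\mathcal W$ be a collection of bins with $z_A\le M$, and let $A\in\mathcal W$.*

*(i) For every fixed permutation and $j\in\{0,1,2\}$, $\ \sum_{|I|=j}(\bar h_A(I)-\hat h_A(I))^2\le C_Ms_A^2z_A^2$. Moreover $|\mathbb Eh_A|\le C_Ms_Az_A^2$.*

*(ii) For every fixed permutation, ${\rm Var}\sum_{A\in\mathcal W}h_A\le C_M(\sigma^2+\sigma\mu)$.*

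*(iii) For the random permutation, $\mathbb E\big|\mathbb E[\tilde h_A\mid\pi]\big|\le C_Ms_Az_A^2/\sqrt n$.*

*Proof.* (i) We have $\sum_{|J|=l}\prod_{i\in J}\epsilon_{A,i}^2\le(Cz_A^2)^l/l!$. A set of size $j+l$ can be written as $I\cup J$ in $\binom{j+l}j$ ways. So Cauchy-Schwarz with these weights bounds the sum by
$$\sum_I\hat h_A(I)^2\cdot\sum_{l\ge1}\binom{j+l}j\frac{(Cz_A^2)^l}{l!}\le C_Ms_A^2z_A^2.$$
For $\mathbb Eh_A=\bar h_A(\emptyset)$ the series starts at $l=2$, by (5). This gives the second claim.

(ii) By independence, the variance equals
$$\sum_{I\ne\emptyset}\ \sum_{A,A'\in\mathcal W}\bar h_A(I)\bar h_{A'}(I)\prod_{i\in I}\Gamma^i_{AA'}.$$
The operator norm is at most the Frobenius norm. So by (4), (5), and (i), the terms with $|I|=1$ contribute at most
$$\frac\sigma\kappa\sum_{A\in\mathcal W}\sum_i\frac{\bar h_A(\{i\})^2}{s_A}\le C_M\sigma\mu.$$

For $|I|\ge2$, let $I'$ be $I$ without its two smallest elements, and put
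$$w_A^2=\sum_{|I|\ge2}\bar h_A(I)^2\prod_{i\in I'}\Gamma^i_{AA}.$$
We use $|\Gamma^i_{AA'}|^2\le\Gamma^i_{AA}\Gamma^i_{A'A'}$ for $i\in I'$, and then Cauchy-Schwarz. The remaining terms contribute at most
$$\sum_{A,A'\in\mathcal W}\big((\Gamma^P_{AA'})^2+(\Gamma^Q_{AA'})^2\big)\,w_Aw_{A'}.$$
By (4) it suffices to show $w_A\le C_Ms_A$.

If $\lambda_A>\Lambda$, then $\Gamma^i_{AA}\ge c$ by (2). Hence $w_A^2\le C\,{\rm Var}\,h_A$, and Lemma 2(ii) applies.

If $\lambda_A\le\Lambda$, let $|I|=l$. Then $\bar h_A(I)$ equals $(r_A(1-r_A))^{l/2}$ times the expected $l$-fold difference of $h_A$ in the variables $\mathbf 1_A(x_i)$, $i\in I$. Since $|h_A|\le CN_A$, this expectation is at most $C2^l(l+\lambda_A)$ in absolute value. As $\Gamma^i_{AA}\le1/\kappa$, we obtain
$$w_A^2\le\sum_{l\ge2}(C_M\lambda_A)^l/l!\le C_M\lambda_A^2\le C_Ms_A^2.$$

(iii) Here $\epsilon_{A,i}$ refers to the original order. Let $m_{jl}(\pi)$ be the average of $\prod_{i\in I}\epsilon_{A,\pi(i)}$ over the sets $I$ of type $(j,l)$. Its second moment is the expectation of the product of two such terms, for two independent random sets of this type.

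Outside an event of probability $C(j+l)^2/n$, the two sets are disjoint and their images under $\pi$ can be coupled with $2(j+l)$ independent uniform indices. For such indices the product has mean zero, because $\sum_i\epsilon_{A,i}=0$. Hence
$$\mathbb E\,m_{jl}^2\le C(j+l)^2n^{-1}(Cz_A^2/n)^{j+l}.$$
There are at most $n^{j+l}/(j!\,l!)$ sets of type $(j,l)$. With (5) we obtain
$$\mathbb E\big|\mathbb E[\tilde h_A\mid\pi]\big|\le\frac{Cs_A}{\sqrt n}\sum_{j+l\ge2}\frac{(j+l)(Cz_A)^{j+l}}{\sqrt{j!\,l!}}\le\frac{C_Ms_Az_A^2}{\sqrt n}.\qquad∎$$

If $B=1$, then $\rho_{AA'}^2\le r_Ar_{A'}/\kappa^2$ for $A\ne A'$. Also $s_A^2\le\lambda_A$ for every bin. Therefore
$$\sum_As_A^2\le\sigma^2\le C\sum_As_A^2\le Cn\qquad(B=1).\tag{6}$$
The first inequality holds for all $B$.

### A.3 A proof of Theorem 1 and Corollary 1

For a collection $\mathcal C$ of bins, we write $H_{\mathcal C}$ and $\mu_{\mathcal C}$ for the sums restricted to $\mathcal C$.

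*Proof of Theorem 1(a).* By (4), $n\ge c\mu/\sigma$, so $n$ is as large as the lemmas require. Let $M\ge1/\kappa$. Let $\mathcal S$ consist of the bins with $z_A>M$, and $\mathcal W$ of the others.

**Step 1: Bins with strong drift.** For $A\in\mathcal S$ we have $\lambda_A\ge\kappa^2M^2\ge1$ and $\lambda_A^{1-\alpha/2}=s_A\le\mu_A/M$. Also $|\mathbb ED_A|=\tau(1-\tau)z_A\sqrt{\lambda_A}$. By Chebyshev's inequality, $|D_A|\ge|\mathbb ED_A|/2$ and $N_A\le2\lambda_A$ hold with probability at least $1-C/M^2$. In that case $G_A\ge c\mu_A$ by (1).

By Markov's inequality, with probability at least $1-C/M^2$, the bins where this fails carry at most half of $\mu_{\mathcal S}$. Lemma 1(i) then gives
$$H_{\mathcal S}-\tilde H_{\mathcal S}\ge c\mu_{\mathcal S}-\sum_{A\in\mathcal S}\big(CN_A^{1-\alpha/2}+|\tilde h_A|\big).$$
By Lemma 2(i), the last sum has mean at most $C\mu_{\mathcal S}/M$. We can thus fix $M$, depending on $\delta$, such that $H_{\mathcal S}-\tilde H_{\mathcal S}\ge c\mu_{\mathcal S}$ with probability at least $1-\delta/2$.

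**Step 2: Bins with weak drift.** We use Lemma 2(iii) and Lemma 3(ii) for $H_{\mathcal W}$, and Lemma 3(ii) and (iii) for $\tilde H_{\mathcal W}$. With probability at least $1-\delta/2$,
$$H_{\mathcal W}-\tilde H_{\mathcal W}\ge c_\delta\mu_{\mathcal W}-C_\delta\big(\sigma+\sqrt{\sigma\mu}+\mu/\sqrt n\big).$$
By (4), $\mu/\sqrt n\le C\sqrt{\sigma\mu}$. Adding the two steps gives $H-\tilde H\ge c_\delta\mu-C_\delta(\sigma+\sqrt{\sigma\mu})$. This is positive once $\mu/\sigma$ is large. ∎

*Proof of Theorem 1(b).* The permutation preserves both sub-windows with probability at least $2^{-n}$, so we may assume that $n$ is large.

If $B=1$ and $\sigma<1$, then all $\lambda_A<1$ and $\sum\lambda_A^2<1$. Since $\mathbb P[N_A\ge2]\le\lambda_A^2/2$, we then have $H=\tilde H=0$ with probability at least $1/2$. So for $B=1$ we may assume $\sigma\ge1$.

Let $\mathcal W$ consist of the bins with $z_A\le\eta$, and $\mathcal S$ of the others. The constant $\eta\le1$ is chosen in Step 2, and $c_0$ is chosen last. We use the lemmas with $M=1$. The idea is to find a quadratic component of $H-\tilde H$ that fluctuates on the scale $\sigma$.

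**Step 1: The weak bins carry the noise.** For $A\in\mathcal S$ we have $\lambda_A\ge\kappa^2\eta^2$. Lemma 2(i) gives
$$\sum_{A\in\mathcal S}s_A+\mathbb E|H_{\mathcal S}|+\mathbb E|\tilde H_{\mathcal S}|\le C_\eta\mu.\tag{7}$$
The noise $\sigma$ is the norm of $\sum s_A\,e_A\otimes e_A$ in $L^2(R\otimes R)$. So removing $\mathcal S$ lowers it by at most $C_\eta\mu$. Moreover $\sum_{\mathcal W}s_Au_A^2\le C\mu$. By (3), if $c_0$ is small, one of $\Gamma^P,\Gamma^Q$ has norm at least $\sigma/4$ when restricted to $\mathcal W$. By symmetry we assume that it is $\Gamma^P$.

**Step 2: The quadratic coefficients.** Let $I_1$ index the samples of $S_-$ that $\pi$ leaves in the first sub-window, and $I_2$ those that it moves to the second. With probability at least $1/2$, both sets have at least $cn$ elements. We fix such a $\pi$ and index the samples by their original positions.

Consider one bin and write $v=r(1-r)$. The sums of $e(x_i)$ over the two sub-windows are
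$$\frac{D+\tau(N-\lambda)}{\sqrt v}\qquad\text{and}\qquad\frac{-D+(1-\tau)(N-\lambda)}{\sqrt v}.$$
We take the inner product of $h$, under $R^{\otimes n}$, with the square of the first sum and with the product of the two. By orthogonality, the coefficients of types $(2,0)$ and $(1,1)$ satisfy
$$n_-(n_--1)\,\hat h_{2,0}=-n_-n_+\,\hat h_{1,1}=\mathbb E_R[hD^2]/v.$$
Lemma 1(ii) gives $\mathbb E_R[hD^2]\ge c\lambda s$. To see this, use $N=2$ if $\lambda\le16$, and $|N-\lambda|\le2\sqrt\lambda$ otherwise. With (5) we get $\hat h_{2,0}-\hat h_{1,1}\asymp s/n$.

In the second decomposition of $h_A-\tilde h_A$, all pairs $\{i,i'\}$ with $i\in I_1$ and $i'\in I_2$ have the same coefficient $\gamma_A$. These pairs have type $(2,0)$ before the permutation and type $(1,1)$ after it. There are at least $cn^2$ of them. So by Lemma 3(i), $\gamma_A$ differs from $\hat h_{2,0}-\hat h_{1,1}$ by at most $C\eta s_A/n$. We fix $\eta$ so small that
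$$\gamma_A\asymp s_A/n\qquad\text{for all }A\in\mathcal W.$$

**Step 3: A fourth moment bound.** Let $\bar e_A=e_A-\mathbb E_Pe_A$, and put
$$\psi(x,y)=\sum_{A\in\mathcal W}\gamma_A\bar e_A(x)\bar e_A(y),\qquad U=\sum_{i\in I_1,\,i'\in I_2}\psi(x_i,x_{i'}).$$
Let $Z$ be $H_{\mathcal W}-\tilde H_{\mathcal W}$ minus its mean given $\pi$. Then $U$ is a sum of Hoeffding components of $Z$. By Steps 1 and 2,
$$\mathbb E[ZU]=\mathbb EU^2=|I_1||I_2|\sum_{A,A'\in\mathcal W}\gamma_A\gamma_{A'}(\Gamma^P_{AA'})^2\asymp\sigma^2.$$

In the expansion of $\mathbb EU^4$, only those terms survive in which every index occurs at least twice. Hence
$$\mathbb EU^4\le C\Big(n^4(\mathbb E\psi^2)^2+n^3\,\mathbb E_x(\mathbb E_y\psi^2)^2+n^2\,\mathbb E\psi^4\Big).$$
Put $\psi^*=\sup_x\psi(x,x)$. Since $\psi$ is positive semidefinite, $|\psi|\le\psi^*$ and $\mathbb E_y\psi(x,y)^2\le\psi^*(\mathbb E\psi^2)^{1/2}$. Thus $\mathbb EU^4\le C\sigma^2(\sigma+\psi^*)^2$. Furthermore,
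$$\psi(x,x)\le C\sum_A\frac{s_A}{\lambda_A}\big(\mathbf 1_A(x)+r_A^2\big).$$
If $B=1$, this is at most $C\le C\sigma$. If all $\lambda_A\ge\sqrt B$, it is at most $C\sigma$ by Cauchy-Schwarz, because $\sum s_A^2\le\sigma^2$ and $\sum(\mathbf 1_A(x)+r_A^2)^2\le4B$. In both cases $\|U\|_4\le C\sigma$.

**Step 4: Anti-concentration.** Lemma 3(ii) gives $\|Z\|_2\le C\sigma$. By Hölder's inequality,
$$c\sigma^2\le\|Z\|_{4/3}\|U\|_4\le\|Z\|_1^{1/2}\|Z\|_2^{1/2}\|U\|_4,$$
so $\|Z\|_1\ge c\sigma$. As $Z$ is centered, its negative part has mean at least $c\sigma$. The Paley-Zygmund inequality yields a constant $c_1$ with $\mathbb P[Z\le-c_1\sigma\mid\pi]\ge c_1$.

The mean that we subtracted is at most $C\mu$ by Lemma 3(i). For small $c_0$, we therefore have $H_{\mathcal W}-\tilde H_{\mathcal W}\le-c_1\sigma/2$ with probability at least $c_1/2$. By (7), again for small $c_0$, the probability that $H_{\mathcal S}-\tilde H_{\mathcal S}>c_1\sigma/2$ is at most $c_1/4$. So $H\le\tilde H$ with probability at least $c_1/4$. ∎

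*Proof of Corollary 1.* All $\lambda_A\ge\sqrt B\ge1$, so all $s_A=1$. Hence $\sigma=\|K\|_{L^2(R\otimes R)}$ and $\mu\asymp n\sum u_A^2=n\,{\rm MMD}_K(P,Q)^2$. Now apply Theorem 1. ∎

### A.4 A proof of Theorem 2

The equivalence follows from the first claim, Theorem 1(a), and (6). For the first claim we may again assume that $n$ is large, now depending on $L$.

Let $k$ be the number of bins with $N_A\ge2$. Then $\mathbb Ek\asymp\sum\min(\lambda_A,1)^2\asymp\sigma^2$. Bin counts of independent samples are negatively associated [9], so ${\rm Var}\,k\le\mathbb Ek$.

Lemma 3 with $M=1$ and (7) with $\eta=1$ give a constant $t$, depending on $L$, such that $H\le t\sigma$ with probability at least $0.9$. Since $\sum{\rm Var}\,N_A\le n$, we also have $\max_AN_A\le(1-\kappa/2)n$ with probability at least $0.9$. We show that, given such a window, $\tilde H\ge H$ has probability bounded away from zero. The threshold $\sigma_0$ below is a large constant that depends on $L$.

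**Case 1: $\sigma\ge\sigma_0$.** With probability at least $1/2$, both events above hold and $k\ge c\sigma^2$. Fix such a window. It suffices to show, for every fixed $y$ and all large $k$, that $\tilde H\ge y\sqrt k$ with probability at least $c_y$.

Under the permutation, the counts $X_A$ are independent ${\rm Bin}(N_A,\tau)$ variables conditioned on $\sum D_A=0$. Let $\mathbb P^\circ$ be the unconditioned law. We use two facts on sampling with and without replacement. Convex functions have a larger or equal mean under the binomial law than under the hypergeometric law [15, Theorem 4]. The total variation distance of the two laws is at most $4N_A/n$ [6]. In particular $\mathbb E^\circ h_A\ge0$. By Lemma 1(i), the fourth moments of $h_A$ and $D_A/\sqrt{N_A}$ are bounded under both laws.

Let $\mathcal G$ consist of the $\lfloor\kappa k/8\rfloor$ least populated bins among those with $N_A\ge2$. Together they contain at most $\kappa n/8$ samples, and each contains at most $2n/k$.

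Under $\mathbb E_0$, the variables $h_A$ and $D_A$ are uncorrelated. Also $\mathbb E_0h_A^2\ge c$, by Lemma 1(ii) with $\varphi(t)=t^2$ and Cauchy-Schwarz. So under $\mathbb P^\circ$, uniformly in $A\in\mathcal G$ as $k\to\infty$, we have ${\rm Var}\,h_A\asymp1$ and ${\rm Cov}(h_A,D_A/\sqrt{N_A})\to0$.

We apply Lyapunov's central limit theorem to
$$\Big(\sum_{\mathcal G}\frac{h_A-\mathbb E^\circ h_A}{\sqrt k},\ \sum_{\mathcal G}\frac{D_A}{\sqrt n}\Big).$$
Every limit law is centered Gaussian with independent coordinates. The first variance is at least $c$ and the second is at most $1/4$. Write $D_{\mathcal G}=\sum_{\mathcal G}D_A$. For every fixed $y'$ and large $k$, we obtain
$$\mathbb P^\circ\big[H_{\mathcal G}\ge y'\sqrt k,\ |D_{\mathcal G}|\le\sqrt n\big]\ge c_{y'}.\tag{8}$$

No bin holds more than $(1-\kappa/2)n$ samples. So the bins outside $\mathcal G$ can be divided into two collections $\mathcal C_1,\mathcal C_2$, each with at least $\kappa n/8$ samples. On the event $|D_{\mathcal G}|\le\sqrt n$, the local limit theorem for the binomial law gives two bounds.

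- The permutation law of the counts in $\mathcal G$ has density
$$\mathbb P^\circ[D_{\mathcal C_1\cup\mathcal C_2}=-D_{\mathcal G}]\Big/\mathbb P^\circ\Big[\sum_AD_A=0\Big]\ge c$$
with respect to $\mathbb P^\circ$.
- Given these counts, the law of the counts in $\mathcal C_1$ has density at most
$$\max_j\mathbb P^\circ[D_{\mathcal C_2}=j]\big/\mathbb P^\circ[D_{\mathcal C_1\cup\mathcal C_2}=-D_{\mathcal G}]\le C.$$
The same holds for $\mathcal C_2$.

Under $\mathbb P^\circ$, each $H_{\mathcal C_i}$ has nonnegative mean and variance at most $Ck$. By the second bound, $\tilde H_{\mathcal C_1}+\tilde H_{\mathcal C_2}\ge-C\sqrt k$ with conditional probability at least $1/2$. The first bound and (8) with $y'=y+C$ finish this case.

**Case 2: $\sigma<\sigma_0$.** With probability at least $1/2$, both events above hold and $k\le C\sigma_0^2$. Fix such a window. By Lemma 1(i), every nonempty bin satisfies $\tilde H\ge c\tilde D_A^2/N_A-C(k+1)$.

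Let $N_1$ be a large constant that depends on $L$. If some bin has $N_A\ge N_1$, then Berry-Esseen shows that $\tilde H\ge t\sigma_0\ge H$ with probability at least $c_L$. Otherwise at most $kN_1$ samples lie in bins with $N_A\ge2$. With probability at least $(\kappa/2)^{kN_1}$, all of them stay in their sub-windows, and then $\tilde H=H$. ∎

### A.5 A proof of Theorem 3 and Corollary 2

We write $\mu^{(\alpha)}(n)$ and $\sigma^{(\alpha)}(n)$ to show the order and the window size.

*Proof of Theorem 3(a).* We have $\mu_A^{(2)}=\min(\lambda_A,1)z_A^2$, so $\mu^{(2)}(n)/n$ is nondecreasing in $n$. From $z_A\le\sqrt{\lambda_A}/\kappa$ we obtain, for every order $\alpha$,
$$\kappa\,\mu_A^{(2)}\le\mu_A^{(\alpha)}\le\max(1,s_A)\,\mu_A^{(2)}.$$
Suppose that a metric of order $\beta$ has $p_{\rm perm}>1-c_0$. Then $\sigma^{(\beta)}\ge1$, by the beginning of the proof of Theorem 1(b), and $\mu^{(\beta)}>c_0\sigma^{(\beta)}$. Since $\max(1,s_A)\le\sigma^{(\beta)}$, it follows that $\mu^{(2)}(n)>c_0$.

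For $n'\ge n$ and every $\alpha$, we get $\mu^{(\alpha)}(n')\ge cn'/n$. By (6), $\sigma^{(\alpha)}(n')\le C\sqrt{n'}$. Theorem 1(a) applies once $n'\ge C_\delta n^2$. ∎

*Proof of Theorem 3(b).* For the first example, let $\ell$ be large. Take two bins with $p=q=(1-1/\ell)/2$, one bin with $(p,q)=(1/\ell,0)$, and one with $(p,q)=(0,1/\ell)$. For every order $\gamma$ we have $\sigma^{(\gamma)}\asymp n^{1-\gamma/2}$ and $\mu^{(\gamma)}\le Cn/\ell$, with a matching lower bound for $n\ge2\ell$. By Theorem 1, order $\beta$ succeeds for $n\ge C_\delta\ell^{2/\beta}$, while order $\alpha$ fails for all $n\le c\,\ell^{2/\alpha}$.

For the second example, let $\varepsilon$ be small. Take two bins with $(p,q)=(1/4\pm\varepsilon,\,1/4\mp\varepsilon)$, and $k$ bins with $p=q=1/(2k)$. For $n\le k$ we have
$$\sigma^{(\gamma)}\asymp n^{1-\gamma/2}+n/\sqrt k,\qquad\mu^{(\gamma)}\le Cn\varepsilon^\gamma,$$
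with a matching lower bound on $\mu^{(\gamma)}$ if $n\varepsilon^2\ge1$. Choose $k=\lfloor c\,\varepsilon^{-2\beta}\rfloor$ with $c$ small. For order $\beta$, the ratio is at most $C\sqrt k\,\varepsilon^\beta\le c_0$ for all $n\le k$.

For order $\alpha$ and $\varepsilon^{-2}\le n\le k$, the ratio is at least $c\min\big((n\varepsilon^2)^{\alpha/2},\sqrt k\,\varepsilon^\alpha\big)$. The second term tends to infinity as $\varepsilon\to0$. So order $\alpha$ succeeds at a size $n\le C_\delta\varepsilon^{-2}$, and $k\ge c_\delta n^\beta$. ∎

*Proof of Corollary 2.* Put $\ell=1+n/k$ and $\Phi=n^{3/2}\varepsilon^2/(k\sqrt\ell)$. The assumption on $n$ makes $\Phi$ as large as we wish.

We have $\sigma^2\le Cn\ell^{1-\alpha}$. For $n\le k$ this is (6). For $n>k$ it follows from $s_A^2\le\lambda_A^{2-\alpha}$ and Jensen's inequality.

The numbers $y_A=n|p_A-q_A|$ sum to at least $2n\varepsilon$. Suppose first that the bins with $z_A\le1$ contribute at least $n\varepsilon$. For these bins $\mu_A=y_A^2/\max(1,\lambda_A)^{\alpha/2}$. Cauchy-Schwarz and Jensen give $\mu\ge(n\varepsilon)^2/(k\ell^{\alpha/2})$, and hence $\mu/\sigma\ge c\,\Phi$.

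Otherwise the bins with $z_A>1$ contribute at least $n\varepsilon$. For them $\lambda_A\ge\kappa^2$, so $\mu_A\ge c\,y_A^\alpha\lambda_A^{1-\alpha}$. Hölder's inequality gives $\mu\ge cn\varepsilon^\alpha$. Since $n/k\le\ell\le2n$,
$$\mu/\sigma\ge c\,\varepsilon^\alpha n^{1/2}\ell^{(\alpha-1)/2}\ge c\,\varepsilon^\alpha(n\ell)^{\alpha/4}\ge c\,\Phi^{\alpha/2}.$$
In both cases Theorem 1(a) applies. ∎

### A.6 A proof of Theorem 4

Put $\gamma=(1-\tau)d(1,0)-\tau d(0,1)\ne0$. Choose a small $\varepsilon$, depending on $d$ and $\tau$, with $\gamma\varepsilon<0$. Bin $0$ has $p_0=1/2-(1-\tau)\varepsilon$ and $q_0=1/2+\tau\varepsilon$, so $r_0=1/2$. Both distributions spread their remaining mass uniformly over $k$ further bins.

For large $n$, bin $0$ alone gives $\mu\ge cn|\varepsilon|^\alpha$, while $\sigma\le C\sqrt n$ by (6). Theorem 1(a) proves the claim on the centered estimator.

Let $\hat p_0$ and $\hat q_0$ be the frequencies of bin $0$ in the two sub-windows. Let $Z$ be the number of samples that share one of the small bins with another sample. Then $Z$ is invariant under permutations and $\mathbb EZ\le n^2/k$. We use homogeneity for the bins with one sample, and (1) for the other small bins. This gives
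$$\frac1n\sum_AG_A=d(\hat p_0,\hat q_0)+d(1,0)(1-\hat p_0)+d(0,1)(1-\hat q_0)+O(Z/n).$$
Before the permutation, the two frequencies have means $p_0$ and $q_0$. After it, both have mean $1/2$. All four variances are at most $C/n$.

Let $0<\eta\le|\varepsilon|$. With probability at least $1-C_\eta(1/n+n/k)$, all four frequencies are within $\eta$ of their means and $Z\le\eta n$. Since $d\ge0$, we then have
$$\frac1n\sum_A(G_A-\tilde G_A)\le\gamma\varepsilon+C|\varepsilon|^\alpha+C\eta.$$
As $\alpha>1$, the right-hand side is negative if first $|\varepsilon|$ and then $\eta$ are chosen small. So the plug-in estimator has $p_{\rm perm}\le C_\eta(1/n+n/k)$, which is at most $\delta$ in the stated range. ∎
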